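\documentclass[12pt,onecolumn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\LARGE\bf Exact Stability Conditions for Two Bursty Traffic Flows Sharing a Common Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traffic streams with different origins and destinations often pass through the same road section, and an operator must decide how to divide it between them.
We determine which static priorities keep the queues bounded in the two-class fluid model of Jin and Wen, whose inflows are independent on-off Markov processes.
For a merging junction we give a closed-form necessary and sufficient condition, valid for all parameters.
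We then treat a merge followed by a finite-storage link and a diverge, where a full link admits no more than it discharges.
Here we keep Jin and Wen's ordering of the capacities, and assume that peak inflows exceed the entry capacities and that the entry and exit capacities of each route differ.
We prove that the network is stable if and only if each mean inflow is strictly below the throughput that its class obtains when permanently backlogged.
Storage can destroy stability: for Daganzo's merge rule, an explicit inequality identifies exactly the networks in which some demand below every link capacity cannot be stabilized by any static priority.
\end{abstract}

\section{Introduction}

On highways and in airspace, traffic bound for different destinations is routinely carried by one facility.
When demand fluctuates, a burst in one stream can fill that facility and delay the other stream upstream of it.

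The simplest instance has five links.
Class 1 follows the route $1\to3\to4$ and class 2 follows $2\to3\to5$.
A priority vector divides the entrance of link 3 between the classes.
Link 3 has finite storage and releases the classes in the proportion in which it holds them, so one saturated exit slows both.

Jin and Wen \cite{jw} studied this network under on-off Markovian inflows.
For the merge alone, their Theorem 1 gives a set $\Phi_1$ of stabilizing priorities and a set $\Phi_0$ outside which priorities are destabilizing; the priorities in between are left undecided.
For the whole network, their Theorem 2 gives a sufficient set $\Phi_2$, and asserts that a stabilizing priority exists whenever mean demand is below the capacity of every link.

This paper replaces these conditions by exact ones. Its contributions are as follows.
Theorem~\ref{thm_1} decides every priority at the merge, in closed form and for all parameters.
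Theorem~\ref{thm_2} gives a necessary and sufficient condition for the merge-diverge network, for every storage size and including all critical cases.
Its thresholds are ratios of means over a regeneration cycle, and we compare them with an explicit formula.
Theorem~\ref{thm_3} draws the consequences for management.
If the tighter of entry and exit is at the same end of both routes, it identifies, up to the equality case, the priorities that work for every storage size.
In the other networks $\Phi_2$ can contain destabilizing priorities, and there may be no stabilizing priority at all; for Daganzo's merge rule \cite{daganzo} we determine exactly in which networks this occurs.
Thus Theorem 2 of \cite{jw} needs a correction once the storage bound is enforced.
Theorems~\ref{thm_2} and~\ref{thm_3} use the capacity ordering of \cite{jw}, peak inflows above the entry capacities (the case argued in \cite{jw}), and unequal entry and exit capacities on each route.

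Later studies of fluid models with spillback treat random capacities \cite{ja,tj} or local stability of deterministic multi-commodity flows \cite{sc}.
The closest is \cite{ja}, where random capacity causes a throughput loss and a gap remains between the necessary and the sufficient condition.
The merge alone is a fluid version of the coupled-processor model \cite{fi,bi}, and Theorem~\ref{thm_1} has the form familiar from that model.
Testing stability by saturating a queue is also a classical idea \cite{fmm,bf,bjl}.
However, the sharp results in \cite{bf,bjl} rest on monotonicity.
Ozawa's criterion \cite{ozawa} needs finitely many phases and excludes the critical cases, and \cite{ks} gives sufficient conditions with infinitely many phases.
In our network the phase is the content of link 3, which is continuous, moves deterministically between switches, and is coupled to both queues; most of our work goes into controlling it.
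We also borrow the exponential drift argument of Hajek \cite{hajek} and Lamperti's use of power functions for passage times \cite{lamperti}.

Section~\ref{sec_merge} treats the merge and Section~\ref{sec_system} the whole network.
Section~\ref{sec_example} evaluates the conditions on two examples, and Section~\ref{sec_conclusion} lists what remains open.

\section{Analysis of merging junction}
\label{sec_merge}

We begin with links 1--3 and no restriction downstream.
Throughout, $k\in\{1,2\}$ is a class and $j=3-k$ is the other class.
We write $e_k$ for the unit vectors and $|y|=|y_1|+|y_2|$; vector inequalities are componentwise.
The positive constants $C$ and $\delta$ may change from line to line, but never depend on time or on the initial state.

\subsection{Model and main result}

The \emph{inflows} $A_1,A_2$ are independent Markov processes.
The process $A_k$ switches from $0$ (``off'') to $a_k^+>0$ (``on'') at rate $\lambda_k>0$ and back at rate $\mu_k>0$.
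Its mean is $\bar a_k=\lambda_ka_k^+/(\lambda_k+\mu_k)$.
Link $k$ has capacity $F_k$ and queue $Q_k$.
Its \emph{sending flow} is $s_k=F_k$ if $Q_k>0$ and $s_k=\min\{A_k,F_k\}$ otherwise (the cap at an empty queue is left implicit in \cite{jw}).
Let $R_3$ be the maximal receiving flow of link 3, and let $\phi\ge0$ with $|\phi|=1$ be the \emph{priority vector}.
For almost every $t$,
\begin{align}
\dot Q_k=A_k-f_k,\qquad
f_k=\min\{s_k,\ R_3\mathbb I_{Q_j=0}+\phi_kR_3\mathbb I_{Q_j>0}\}.
\label{eq_merge}
\end{align}
Thus link $k$ is served with capacity
\[
b_k=\min\{F_k,\phi_kR_3\}\ \text{ if }Q_j>0,\qquad
c_k=\min\{F_k,R_3\}\ \text{ if }Q_j=0.
\]
When $Q=0$ and $A\le c$ we take the solution that stays at $0$; elsewhere the solution is unique.
As in \cite{jw}, the system is \emph{stable} if there is $Z<\infty$ such that, from every initial state,
\begin{align}
\limsup_{t\to\infty}\frac1t\int_0^t\E|Q(s)|\,ds\le Z.
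\label{eq_stable}
\end{align}
We call it \emph{exponentially bounded} if, for some $\eta>0$, $\limsup_t\E e^{\eta|Q(t)|}$ is bounded uniformly in the initial state. This implies stability.

With the convention $\bar a_k/0=\infty$, define
\begin{align}
\Gamma_k^0&=c_k-(c_k-b_k)\min\{1,\bar a_j/b_j\},\label{eq_G0}\\
\rho&=\frac{\bar a_1}{c_1}+\frac{\bar a_2}{c_2}+\Big(1-\frac{b_1}{c_1}-\frac{b_2}{c_2}\Big)\min\Big\{\frac{\bar a_1}{b_1},\frac{\bar a_2}{b_2}\Big\}.\label{eq_rho}
\end{align}

\begin{Theorem}
\label{thm_1}
For the merging junction, put $\Gamma_k=\Gamma_k^0$ if $a_j^+>b_j$, and $\Gamma_k=c_k$ otherwise.
A priority vector is stabilizing if and only if
\begin{align}
\bar a_1<\Gamma_1\quad\text{and}\quad\bar a_2<\Gamma_2,
\label{eq_criterion}
\end{align}
and the junction is then exponentially bounded.
If $a_k^+>b_k$ for both classes, \eqref{eq_criterion} is equivalent to $\rho<1$.
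\end{Theorem}

The set $\Phi_0$ of \cite{jw} is defined by $\rho\le1$ with $\phi_kR_3$ and $F_k$ in place of $b_k$ and $c_k$.
So, for high peak inflows, their necessary condition becomes exact after capping the rates and making the inequality strict.
For low peak inflows, \eqref{eq_merge} lets the total flow exceed $R_3$, and even $\bar a_1+\bar a_2<R_3$ need not be necessary.

\subsection{Proof of Theorem~\ref{thm_1}}

We first record two properties of $X_k(t)=\int_0^t(A_k(s)-\bar a_k)\,ds$.

\begin{Lemma}
\label{lmm_inflow}
(a) $|\E X_k(\sigma)|\le C$ for all bounded stopping times $\sigma$, and for each $\epsilon>0$ the probability $\Prob(X_k(t)\ge\epsilon t)$ decays exponentially in $t$.

(b) If $A_k(0)=a_k^+$, then $\Prob(X_k\ge0\text{ on }[0,t])\ge\delta(1+t)^{-1/2}$.
\end{Lemma}

\emph{Proof:}
The process $X_k+A_k/(\lambda_k+\mu_k)$ is a martingale with bounded increments over unit intervals.
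Optional stopping and Azuma's inequality give (a).

The gain of $X_k$ in an on period and its loss in an off period are both exponential with mean $a_k^+/(\lambda_k+\mu_k)$.
Hence the successive local minima of $X_k$ form a random walk with continuous symmetric steps.
By Sparre Andersen's theorem \cite[Ch.~XII]{feller}, such a walk stays positive for $n$ steps with probability $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$.
Take $n=\lceil 2t/(\lambda_k^{-1}+\mu_k^{-1})\rceil$.
By Chebyshev's inequality, $n$ on-off cycles end before time $t$ with probability $O(1/t)$. This gives (b).
\QED

We now prove the necessary condition.

\begin{Proposition}
\label{prp_necessary}
If the merging junction is stable, then \eqref{eq_criterion} holds.
\end{Proposition}

\emph{Proof:}
Suppose that $\bar a_1\ge\Gamma_1$.
We find $w\ge0$ with $w_1=1$ such that $w\cdot f\le w\cdot\bar a$ at almost all times when $Q\ne0$.

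If $a_2^+\le b_2$, take $w=e_1$.
Otherwise $a_k^+>b_k$ for both classes, since $a_1^+>\bar a_1\ge\Gamma_1\ge b_1$.
Then $f\in\{b,c_1e_1,c_2e_2\}$ at almost all times when $Q\ne0$.
Also $b_1/c_1+b_2/c_2\ge1$, because $b_k\ge\phi_kc_k$.
If $\bar a_2\ge b_2$, then $\bar a\ge b$, and $w=(1,c_1/c_2)$ gives $w\cdot f\le w\cdot b\le w\cdot\bar a$.
If $\bar a_2<b_2$, then $w=(1,(c_1-b_1)/b_2)$ gives $w\cdot f\le c_1\le w\cdot\bar a$.

Let $\tau$ be the first time at which $Q=0$. Then
\[
w\cdot Q(t)\ge w\cdot Q(t\wedge\tau)\ge w\cdot Q(0)+w\cdot X(t\wedge\tau).
\]
By Lemma~\ref{lmm_inflow}(a), $\E[w\cdot Q(t)]\ge Q_1(0)-C$ for all $t$.
Since $Q_1(0)$ is arbitrary, \eqref{eq_stable} fails.
\QED

We state the sufficient condition in a form that also serves Section~\ref{sec_system}.
The \emph{$k$-saturated system} is obtained by treating $Q_k$ as positive at all times.
It agrees with the original system until $Q_k$ reaches zero.

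\begin{Proposition}
\label{prp_sufficient}
Consider a strong Markov system with the inflows above, $\dot Q=A-f$ and $0\le f_k\le F_k$.
Suppose that there are vectors $b$ and $\Gamma$, with $\Gamma_k=b_k$ whenever $\bar a_j\ge b_j$, such that each $k$-saturated system satisfies:
\begin{itemize}
\item[(H1)] $|\int_0^t(f-b)\,ds|\le C$ if $Q_j>0$ on $(0,t)$;
\item[(H2)] $t^{-1}\E\int_0^tf\,ds\to v^k:=\Gamma_ke_k+\min\{\bar a_j,b_j\}e_j$, uniformly over initial states with $Q_j=0$.
\end{itemize}
If \eqref{eq_criterion} holds, then the system is exponentially bounded.
\end{Proposition}

\emph{Proof:}
The vector $\bar a-b$ has a negative coordinate, as otherwise $\Gamma=b\le\bar a$.
Choose $w$ with positive coordinates and $w\cdot(\bar a-b)<0$.
Each $\bar a-v^k$ is either $\bar a-b$ or a negative multiple of $e_k$.
Hence $w\cdot(\bar a-v)\le-\epsilon$ for some $\epsilon>0$ and all $v\in\{b,v^1,v^2\}$.

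Let $V=w\cdot Q$.
If $Q_k(0)>F_kT$, the system agrees with the $k$-saturated one on $[0,T]$.
Let $\sigma$ be the minimum of $T$ and the first time at which $Q_j=0$.
Using (H1) before $\sigma$ and (H2) after it gives
\[
\E\int_0^Tf\,ds=b\,\E\sigma+v^k\,\E(T-\sigma)+o(T),
\]
uniformly over these initial states.
Thus $\E V(T)-V(0)\le-\epsilon T+o(T)$, and we fix $T$ so that this is at most $-1$.
The remaining initial states have bounded $V$, and the increments of $V$ over $[0,T]$ are bounded.
So, for small $\eta>0$ and every initial state,
\[
\E e^{\eta V(T)}\le(1-\eta/2)e^{\eta V(0)}+C.
\]
Iterating this inequality proves the claim.
\QED

\emph{Proof of Theorem~\ref{thm_1}:}
At the merge, (H1) holds because $f=b$ when both queues are positive.
In the $k$-saturated system, $Q_j$ is a single queue with constant capacity $b_j$.
Started empty, it satisfies $\E Q_j(t)/t\to(\bar a_j-b_j)_+$, so the mean of $f_j$ tends to $\min\{\bar a_j,b_j\}$.
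If $a_j^+\le b_j$, then $Q_j$ stays at zero and $f_k=c_k$.
Otherwise $f_j=b_j\mathbb I_{Q_j>0}$ almost everywhere, so $Q_j>0$ for a fraction $\min\{1,\bar a_j/b_j\}$ of the time (this is clear if $b_j=0$).
This proves (H2), and the two propositions give the criterion.

For the last assertion, choose $j$ to minimize $\bar a_j/b_j$ and call the minimum $p$.
Then $\rho=p+(\bar a_k-pb_k)/c_k\ge p$. Consequently,
\begin{align}
\begin{aligned}
p\ge1&\ \Longrightarrow\ \rho\ge1\ \text{ and }\ \bar a\ge b=\Gamma^0,\\
p<1&\ \Longrightarrow\ \bar a_j<b_j\le\Gamma_j^0\ \text{ and }\ c_k(\rho-1)=\bar a_k-\Gamma_k^0.
\end{aligned}
\label{eq_equiv}
\end{align}
So $\rho<1$ if and only if $\bar a_k<\Gamma_k^0$ for both classes.
\QED

\section{Analysis of merge-diverge network}
\label{sec_system}

We now add the storage of link 3 and the two exits.

\subsection{Model and main results}

Links 4 and 5 receive at most $R_4$ and $R_5$. Link 3 has capacity $F_3$ and storage $\Theta\in(0,\infty)$.
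Throughout this section we assume
\begin{subequations}
\label{eq_assume}
\begin{align}
&\max\{R_4,R_5\}<F_3<R_4+R_5,\qquad F_3\le R_3,\label{eq_A1}\\
&a_1^+>F_1,\qquad a_2^+>F_2,\label{eq_A2}\\
&F_1\ne R_4,\qquad F_2\ne R_5.\label{eq_A3}
\end{align}
\end{subequations}
The first two lines are the setting in which Theorem 2 of \cite{jw} is argued; the third is ours.

Let $x=(x_1,x_2)$, with $|x|\le\Theta$, be the content of link 3 by class.
The flows that link 3 can discharge are the vectors $y\ge0$ with $N(y)\le1$, where
\[
N(y)=\max\Big\{\frac{y_1}{R_4},\ \frac{y_2}{R_5},\ \frac{y_1+y_2}{F_3}\Big\}.
\]
The \emph{proportional discharging rule} releases the largest such flow parallel to $x$. Hence
\begin{align}
\dot Q=A-f,\qquad\dot x=f-g,\qquad
g=\begin{cases}x/N(x)&x\ne0,\\ f/\max\{1,N(f)\}&x=0.\end{cases}
\label{eq_network}
\end{align}

Call link $k$ \emph{active} if $Q_k>0$ or $A_k>0$.
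By \eqref{eq_A2}, it sends $F_k$ when active and $0$ otherwise.
Given a receiving flow $r\in[0,R_3]$, a link that is active alone has $f_k=\min\{F_k,r\}$.
When both are active we allow three \emph{merge rules}:
\begin{align}
f_k&=\min\{F_k,\ \phi_kr\},\tag{M1}\\
f_k&=\min\{F_k,\ \max\{\phi_kr,\ r-F_j\}\},\tag{M2}\\
f_k&=\min\{F_k,\ (r-\phi_jF_j)_+\}.\tag{M3}
\end{align}
Rule (M1) is \eqref{eq_merge}.
Rule (M2) is Daganzo's \cite{daganzo}, which passes an unused share to the other class.
Rule (M3) is the formula printed in \cite[Sec.~3]{jw}; we consider it only for $F_1,F_2\le R_3$.

We take $r=R_3$ unless link 3 is full.
When it is full, $r$ is lowered as far as needed to obtain $|f|\le|g|$.
In \cite{jw} a full link has $r=F_3$.
That choice would overfill the link when an exit restricts the discharge, whereas the analysis there relies on the storage bound. We therefore enforce the bound.

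For a nonempty set $S$ of active links, $f$ traces a nondecreasing piecewise linear curve as $r$ runs over $[0,R_3]$.
The curve starts at $0$ and ends at a point $u^S\ne0$.
Let $\gamma^S(m)$ be its point with total flow $\min\{m,|u^S|\}$. Then
\begin{align}
f=u^S\ \text{ if }|x|<\Theta,\qquad f=\gamma^S(|g|)\ \text{ if }|x|=\Theta.
\label{eq_admit}
\end{align}
Let $b^S$ be the last point of the curve with $N\le1$.
We drop the superscript when $S=\{1,2\}$. For a single active link, $b^{\{k\}}=c_ke_k$ with
\[
c_1=\min\{F_1,R_4\},\qquad c_2=\min\{F_2,R_5\}.
\]
From now on $b$ and $c$ have these meanings, and $\Gamma^0$ and $\rho$ are defined from them by \eqref{eq_G0}--\eqref{eq_rho}.
Since $0\ne b\le c$, the implications \eqref{eq_equiv} still hold.

\begin{Theorem}
\label{thm_2}
Assume \eqref{eq_assume}, and take any of (M1)--(M3), any $\phi$ and any $\Theta>0$.
In the $k$-saturated network, the limit
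\[
\Gamma_k=\lim_{t\to\infty}\frac1t\,\E\int_0^tf_k\,ds
\]
exists and depends neither on the initial state nor on the inflow of class $k$. Moreover:
\begin{itemize}
\item[(i)] The network is stable if and only if $\bar a_1<\Gamma_1$ and $\bar a_2<\Gamma_2$. It is then exponentially bounded.
\item[(ii)] If $\bar a_j\ge b_j$, then $\Gamma_k=b_k$. In general, $|\Gamma_k-\Gamma_k^0|\le K_0\lambda_j\Theta$, where $K_0$ depends only on the capacities, the rule and $\phi$.
\item[(iii)] Under (M1) or (M2), $\Gamma_1\ge\Gamma_1^0$ if $F_1>R_4$ or $F_2<R_5$. Likewise $\Gamma_2\ge\Gamma_2^0$ if $F_2>R_5$ or $F_1<R_4$.
\end{itemize}
\end{Theorem}

When $\bar a_j<b_j$, the threshold is given by the cycle formula \eqref{eq_cycle} below.

Theorem 2 of \cite{jw} concerns the \emph{nominal condition}
\begin{align}
\bar a_1<c_1,\qquad\bar a_2<c_2,\qquad\bar a_1+\bar a_2<F_3
\label{eq_nominal}
\end{align}
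and a set which in our notation is
\[
\Phi_2=\{\phi:\ \bar a_k<\min\{F_k,\phi_k/N(\phi)\},\ k=1,2\}.
\]
We say that \emph{class 2 can block class 1} if
\begin{align}
F_1<R_4\quad\text{and}\quad\frac1{F_1}+\frac1{\hat F_2}<\frac1{R_5},
\qquad\text{where }\hat F_2=\min\{F_2,R_3-F_1\}.
\label{eq_block}
\end{align}
Blocking of class 2 by class 1 is defined symmetrically.

\begin{Theorem}
\label{thm_3}
Assume \eqref{eq_assume}. Under each of (M1)--(M3), stability requires \eqref{eq_nominal}.
\begin{itemize}
\item[(i)] Suppose that $(F_1-R_4)(F_2-R_5)>0$ and that the rule is (M1) or (M2).
A priority with $\rho<1$ is stabilizing for every $\Theta$, and a priority with $\rho>1$ is destabilizing for all sufficiently small $\Theta$.
Every $\phi\in\Phi_2$ has $\rho<1$.
\item[(ii)] Under (M1), condition \eqref{eq_nominal} implies that some priority is stabilizing for every $\Theta$.
The same holds under (M2) if neither class can block the other.
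\item[(iii)] Suppose that class 2 can block class 1.
Fix any $\Theta>0$ and any class-2 inflow with $\bar a_2<R_5(1-F_1/R_4)$.
There is $\epsilon>0$ such that, whenever $F_1-\epsilon\le\bar a_1<F_1$, condition \eqref{eq_nominal} holds but every priority is destabilizing under (M2) and (M3).
Under (M1), every priority with $\phi_2R_3\ge\hat F_2$ is then destabilizing.
\end{itemize}
\end{Theorem}

In particular, under (M2) the nominal condition guarantees a stabilizing priority for all inflows satisfying \eqref{eq_A2} exactly when neither class can block the other.
The reason is that priority acts only when the receiving flow is scarce.
A burst of class 2 enters an empty link 3 unhindered, and under \eqref{eq_block} it fills the link with a mixture that leaves at a total rate below $F_1$.
Class 1 is then held back even with absolute priority, and its entry capacity prevents it from making up the loss.

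\subsection{Proof of Theorem~\ref{thm_2}}

We first describe link 3 while the active set $S$ is fixed. For $x\ne0$ put
\[
z=|x|,\qquad\psi=x_1/z,\qquad G(\psi)=1/N(\psi,1-\psi)=|g|.
\]
Then \eqref{eq_network} becomes
\begin{align}
\dot z=|f|-G(\psi),\qquad z\dot\psi=f_1-\psi|f|.
\label{eq_polar}
\end{align}
Since $N$ is convex, $\mathcal I=\{\psi:G(\psi)\ge|u^S|\}$ is an interval, possibly empty.
The inflow differs from $u^S$ only when $z=\Theta$ and $\psi\notin\mathcal I$, and this regime can be left only through an endpoint of $\mathcal I$.
Both regimes have locally Lipschitz vector fields, which agree at such an endpoint.
Hence each endpoint is crossed at most once, and the trajectory is uniquely pieced together from finitely many arcs.
From $x=0$ the trajectory is $t(1-1/N(u^S))_+u^S$ until the link fills.
If no link is active, link 3 drains along a ray.
Finally, a link becomes active only when its source switches on, so $S$ changes finitely often in bounded time.
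Thus $(A,Q,x)$ is a well-defined strong Markov process.

For $x\neq0$ we have $x(t+h)=(1-h/N(x))x+hf+o(h)$ at almost every $t$.
As $N$ is sublinear, this gives
\begin{align}
\frac d{dt}N(x)\le N(f)-1.
\label{eq_work}
\end{align}

The first lemma bounds the total effect of the initial content of link 3.

\begin{Lemma}
\label{lmm_relax}
There is $K$, depending only on the capacities, the rule and $\phi$, such that
$\int|f-b^S|\,dt\le K\Theta$ over every time interval on which the active set is $S\ne\emptyset$.
\end{Lemma}

\emph{Proof:}
We omit the superscript $S$.
Dividing both $x$ and time by $\Theta$, we may take $\Theta=1$.

Along the curve $\gamma$, the function $N$ is nondecreasing and piecewise linear, and it equals 1 at no more than one point.
Indeed, on a segment with $N=1$ we would have $f_1\equiv R_4$ or $f_2\equiv R_5$.
But $f_k$ is locally constant in $r$ only at the values $0$ and $F_k$, so \eqref{eq_A3} excludes this.
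It follows that
\begin{align}
|f-b|\le C\,|N(f)-1|\qquad\text{for every $f$ on the curve.}
\label{eq_trans}
\end{align}

Suppose first that $N(u)\le1$, so that $b=u$.
By \eqref{eq_work} and \eqref{eq_trans}, $|f-b|\le-C\frac d{dt}N(x)$ when $x\ne0$.
When $x=0$ we have $f=b$. Integration proves the claim.

Now suppose that $N(u)>1$. Put $\beta=b_1/|b|$, $\psi^u=u_1/|u|$ and
\[
H(\psi)=\gamma_1(m)-\psi m,\qquad m=\min\{|u|,G(\psi)\}.
\]
By \eqref{eq_polar}, $z\dot\psi=|u|(\psi^u-\psi)$ if $z<1$, and $z\dot\psi=H(\psi)$ if $z=1$.
If $H(\psi)=0$, then $\gamma(m)=m(\psi,1-\psi)$, so $N(\gamma(m))=m/G(\psi)\le1$.
This forces $m<|u|$, hence $m=G(\psi)$, $N(\gamma(m))=1$ and $\psi=\beta$.
As $H$ is continuous and $H(0)\ge0\ge H(1)$,
\begin{align}
H(\psi)\text{ has the sign of }\beta-\psi.
\label{eq_sign}
\end{align}

Let $\mathcal J$ be the segment joining $\beta$ and $\psi^u$.
Its endpoints are outside $\mathcal I$, because $G(\beta)=|b|<|u|$ and $G(\psi^u)=|u|/N(u)<|u|$.
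So are its interior points, since on $\mathcal I$ we have $H(\psi)=|u|(\psi^u-\psi)$, which would contradict \eqref{eq_sign}.
Hence $G\le|u|-\delta$ on a closed interval $\mathcal J'$ that is a neighborhood of $\mathcal J$ in $[0,1]$.

Outside $\mathcal J'$, both expressions for $z\dot\psi$ point toward $\mathcal J$ and are bounded away from zero.
Since $z\le1$, the composition $\psi$ enters $\mathcal J'$ in bounded time and stays there.
(A trajectory at $x=0$ continues with $\psi=\psi^u$.)
Then $\dot z\ge\delta$ until the link is full, and it remains full.
From that bounded time on, $\dot\psi=H(\psi)$, so $\psi$ is monotone. By \eqref{eq_trans},
\[
|f-b|\le C|N(f)-N(g)|\le C'|f-g|=2C'|\dot\psi|,
\]
and the right side has integral at most $2C'$.
\QED

Lemma~\ref{lmm_relax} gives (H1). We turn to (H2), taking $k=1$.
In the 1-saturated network, class 2 alternates between \emph{busy periods}, in which it is active, and \emph{idle periods}, which are exponential with rate $\lambda_2$.
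Let $Y=(A_1,A_2,Q_2,x)$.

\begin{Lemma}
\label{lmm_saturated}
The 1-saturated network satisfies (H2), with $\Gamma_1=b_1$ if $\bar a_2\ge b_2$.
If $\bar a_2<b_2$, there is a state $Y^*=(0,0,0,x^*)$ such that
$L=\inf\{t\ge1:Y(t)=Y^*\}$ has an exponential tail, uniformly over initial states with $Q_2=0$. In this case
\begin{align}
\Gamma_1=\frac{\E_{Y^*}\int_0^Lf_1\,dt}{\E_{Y^*}L}.
\label{eq_cycle}
\end{align}
\end{Lemma}

\emph{Proof:}
Suppose that $\bar a_2\ge b_2$ and $Q_2(0)=0$.
Each busy period starts with the source on.
By \eqref{eq_A2}, with probability bounded below the source stays on until $Q_2>K\Theta$.
By Lemmas~\ref{lmm_inflow}(b) and~\ref{lmm_relax}, the period then lasts a further time $t$ with probability at least $\delta(1+t)^{-1/2}$.
So, given the past, the length $B_i$ of the $i$th busy period satisfies $\E[B_i\wedge t]\ge\delta\sqrt t$ for $t\ge1$.
If $n(t)$ busy periods begin by time $t$, then $\sum_{i\le n(t)}B_i\wedge t\le2t$, whence $\E n(t)\le C\sqrt t$.
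The expected idle time in $[0,t]$ is at most $\E n(t)/\lambda_2$.
Lemma~\ref{lmm_relax} now gives $\E\int_0^t|f-b|\,ds\le C\sqrt t$, which proves (H2).

Suppose that $\bar a_2<b_2$.
We claim that there are $x^*$ and $T$ such that, from every idle state, $Y$ visits $Y^*$ during $[1,T]$ with probability at least $\delta$.
The process $A_1$ is independent of the rest and is off throughout $[1,T]$ with probability bounded below, so we may ignore it.

If $F_1<R_4$, take $x^*=0$.
By \eqref{eq_work}, $N(x)$ decreases at rate at least $1-F_1/R_4$ in an idle period, so a long idle period empties the link.

If $F_1>R_4$, class 2 never leaves link 3 completely, and we use instead a point through which the trajectories must pass.
Let $h=\min\{F_1,R_3\}>R_4$.
In an idle period, $\dot x_2=-x_2/N(x)$ and $\dot x_1\ge0$, with $\dot x_1\ge h-R_4$ while the link is not full.
Put $d=\gamma_2(R_4)$.
Then $d>0$: otherwise $\gamma(R_4)$ is either $u$ or $R_4e_1$, and both cases give $b_2=0$.
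Choose $\eta>0$ so that on $U=\{x:|x-\Theta e_1|\le4\eta\}$ we have
\[
R_4\le|g|<h,\qquad g_2\le d/2,\qquad x_1\ge\Theta/2.
\]
This is possible because $g=R_4x/x_1$ near $\Theta e_1$.
Let $\Lambda=\{(\Theta-y,y):0\le y\le\eta\}$.
There is $T_1\ge1$ such that an idle period of length $T_1$ brings every state into $\Lambda$.
While the idle period continues, $x$ stays in $\Lambda$ and $x_2$ decreases exponentially to zero.

Now let source 2 first switch on during $[T_1,T_1+1]$, stay on for a time in $[s,2s]$, and then stay off until $T$.
While both links are active and $x\in U$, we have $f_2\ge d$ and $\dot x_2\ge d/2$.
Since $\dot x$ is bounded, we can fix $s$ so small that this busy period ends within time $2sa_2^+/d$ without $x$ leaving $U$.
At its end, $x_2\ge ds/2$ and $x_1\ge\Theta/2$.
Afterwards $\dot x_2\ge-2R_4x_2/\Theta$. So, a time $T_1$ later, $x\in\Lambda$ and
\[
x_2\ge\zeta:=(ds/2)\,e^{-2R_4T_1/\Theta}.
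\]
The trajectory therefore passes through $x^*=(\Theta-\zeta,\zeta)$ within a bounded time, which we take as $T$. This proves the claim.

After an unsuccessful attempt, $Q_2\le a_2^+T$.
By Lemmas~\ref{lmm_inflow}(a) and~\ref{lmm_relax}, the time from such a state until class 2 is idle has a uniformly exponential tail.
The number of attempts has a geometric tail, so $L$ has an exponential tail.
The process regenerates at $Y^*$, and the renewal-reward theorem gives \eqref{eq_cycle}.
The convergence is uniform because $f$ and the mean initial delay are bounded.
Since $Q_2=0$ at each regeneration, the mean of $f_2$ tends to $\bar a_2$.
\QED

It remains to prove necessity, including the cases of equality.

\begin{Proposition}
\label{prp_necessary2}
If $\bar a_1\ge\Gamma_1$, then the network is not stable.
\end{Proposition}

\emph{Proof:}
Suppose that it is stable.
Let $o$ be the state in which all links are empty and both sources are off.
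By \eqref{eq_stable}, the expected fraction of time with $|Q|\le2Z+1$ is eventually at least $1/2$.
The discharge $|g|$ is bounded below whenever the network is not empty.
So from every such state, with probability bounded below, both sources switch off and the network is at $o$ after a fixed time.
Thus $o$ is occupied a positive fraction of the time.
By renewal theory, an excursion from $o$ has finite mean length. We contradict this in two cases.

\emph{Case $\bar a_2\ge b_2$.}
Here $\Gamma_1=b_1$, so $\bar a\ge b$.
With positive probability, an excursion reaches a state with both sources on and both queues above $K\Theta$.
By Lemmas~\ref{lmm_inflow}(b) and~\ref{lmm_relax} and the independence of the sources, both queues then stay positive for a time $t$ with probability at least $\delta/(1+t)$.
This is not integrable, so the mean length is infinite.

\emph{Case $\bar a_2<b_2$.}
In the 1-saturated network started at $Y^*$, let $L_n$ be the length of the $n$th regeneration cycle, and let $\Delta_n$ be the integral of $A_1-f_1$ over it.
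The pairs $(L_n,\Delta_n)$ are independent and identically distributed, and $\E\Delta_1=(\bar a_1-\Gamma_1)\E L_1\ge0$.
Put $\xi_n=\Delta_n-\E\Delta_1$.
As $L_n\ge1$, there is $M\ge F_1$ with $|\xi_n|\le ML_n$.
Also $\E\xi_1^2>0$: the process $A_2$ and the values of $A_1$ on $[1,\infty)$ determine $L_1$ and $f_1$, but not $\int_0^1A_1\,dt$.
Taylor's formula and the exponential tail of $L_1$ give
\begin{align}
\E\big[(y+\xi_1)^{3/2};\ ML_1\le y/2\big]
=y^{3/2}+\tfrac38y^{-1/2}\,\E\xi_1^2+O(y^{-3/2})\ge y^{3/2}
\label{eq_taylor}
\end{align}
for all $y\ge y_0$, with $y_0$ large enough.

With positive probability, an excursion from $o$ reaches $Y=Y^*$ with $Q_1>y_0$.
To see this, keep only source 1 on until $Q_1$ is large, and then use the uniform bound on $L$.
Start from such a state, and let $W_n=Q_1(0)+\xi_1+\dots+\xi_n$.
Call cycle $n$ \emph{short} if $ML_n\le W_{n-1}/2$.
Let $\nu$ be the first $n\ge1$ such that cycle $n$ is not short or $W_n<y_0$.
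By induction, for $n<\nu$ the queue $Q_1$ is positive throughout cycle $n$ and is at least $W_n$ at its end.
So the excursion lasts at least $\nu-1$ more time units.

Let $V_n=W_{n\wedge\nu}^{3/2}$ if the first $n\wedge\nu$ cycles are short, and $V_n=0$ otherwise.
By \eqref{eq_taylor}, $V_n$ is a submartingale.
If $\E\nu<\infty$, then $\E W_{n\wedge\nu}^2\le W_0^2+\E\xi_1^2\,\E\nu$, so $V_n$ is uniformly integrable.
This gives $W_0^{3/2}\le\E V_\nu\le y_0^{3/2}$, which is false.
Hence $\E\nu=\infty$, and the mean length is again infinite.
\QED

\emph{Proof of Theorem~\ref{thm_2}:}
By symmetry we take $k=1$.
Lemma~\ref{lmm_saturated} gives the limit when $Q_2(0)=0$.
From any other state, apply Lemma~\ref{lmm_relax} up to the first zero of $Q_2$; this time is finite if $\bar a_2<b_2$, and otherwise $\Gamma_1=b_1$.
The saturated flows do not involve $A_1$.
Part (i) follows from Propositions~\ref{prp_sufficient} and~\ref{prp_necessary2}.

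If $\bar a_2\ge b_2$, then $\Gamma_1=b_1=\Gamma_1^0$. So assume that $\bar a_2<b_2$, and let
\[
\ell(y)=y_1+\frac{c_1-b_1}{b_2}\,y_2,\qquad\text{so that }\ell(b)=\ell(c_1e_1)=c_1.
\]
In the 1-saturated network, the long-run mean of $\ell(f)-c_1$ is $\Gamma_1-\Gamma_1^0$.
The same is true of $\ell(g)-c_1$, since $x$ is bounded.
By Lemma~\ref{lmm_relax}, each busy or idle period contributes at most a constant times $\Theta$ to $|\int(\ell(f)-c_1)\,dt|$.
Such periods begin at a long-run rate of at most $2\lambda_2$. This proves (ii).

For (iii) we may choose the initial state. By \eqref{eq_A3}, there are two cases.

\emph{Case $F_1<R_4$ and $F_2<R_5$.}
If $x_1\ge\Theta R_4/F_3$, then \eqref{eq_A1} gives $N(x)=x_1/R_4$, so $\dot x_1\le F_1-R_4<0$.
The same argument applies to class 2.
Starting from $x=0$, we thus always have $x_1\le\Theta R_4/F_3$ and $x_2\le\Theta R_5/F_3$, and a full link discharges at rate $F_3$.
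Hence $f=c_1e_1$ in idle periods and $f\ge\gamma(F_3)\ge b$ in busy periods. So $\ell(f)\ge c_1$.

\emph{Case $F_1>R_4$.}
Start from $x=\Theta e_1$, and put $\beta=b_1/|b|$ and $\psi^u=u_1/|u|$.
We show that $x$ stays in the cone spanned by $e_1$ and $b$, that is, $\psi\ge\beta$.
In idle periods, neither $\psi$ nor $x_1$ decreases. For busy periods there are three possibilities.
\begin{itemize}
\item If $N(u)\le1$, then $u=b$. Both expressions for $z\dot\psi$ are Lipschitz and vanish at $\beta$, so $\psi$ cannot cross $\beta$.
\item If $N(u)>1$ and $\psi^u\ge\beta$, then by \eqref{eq_sign} both expressions are positive for $\psi<\beta$.
\item Suppose that $N(u)>1$ and $\psi^u<\beta$.
Under (M1) and (M2), the share $f_1/|f|$ is nondecreasing along the curve until $f_1$ reaches $F_1$.
Therefore $u_1=F_1>R_4$, and $x_1$ increases whenever the link is not full.
At almost every time when it is full, $\dot x_1=H(\psi)$, which is positive if $x_1<\beta\Theta$.
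Thus $x_1\ge\beta\Theta$ at all times, and so $\psi\ge\beta$.
\end{itemize}
A point $y=\alpha c_1e_1+\alpha'b$ of the cone satisfies $N(y)\le\alpha+\alpha'=\ell(y)/c_1$.
Hence $\ell(g)\ge c_1$ when $x\ne0$.
The link can rest at $x=0$ only in a busy period with $u=b$, and then $g=b$.
This proves (iii).
\QED

\subsection{Proof of Theorem~\ref{thm_3}}

If the network is stable, then $\bar a_k<\Gamma_k\le c_k$.
Moreover $\bar a_j<b_j$ for some $j$, and then $\bar a_1+\bar a_2<\Gamma_k+\bar a_j=|v^k|\le F_3$.
This is \eqref{eq_nominal}.

\emph{Part (i).}
Theorem~\ref{thm_2}(iii) gives $\Gamma\ge\Gamma^0$, so $\rho<1$ implies stability by \eqref{eq_equiv}.
If $\rho>1$, then either $\bar a\ge b$ or $\bar a_k>\Gamma_k^0$ for some $k$.
In both cases Theorem~\ref{thm_2}(i)--(ii) gives instability for small $\Theta$.

Let $y_k=\min\{F_k,\phi_k/N(\phi)\}$.
The vector $y$ is the flow of (M1) at $r=1/N(\phi)\le R_3$, and that of (M2) at $r=|y|$.
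Since $N(y)\le1$, we have $y\le b$.
So $\phi\in\Phi_2$ implies $\bar a_k<b_k\le\Gamma_k^0$ for both classes, and hence $\rho<1$.

\emph{Part (ii).}
Under \eqref{eq_nominal}, $N(\bar a)<1$ and $\bar a/|\bar a|\in\Phi_2$.
By part (i) and symmetry, only the case $F_1<R_4$, $F_2>R_5$ remains. There $\Gamma_2\ge\Gamma_2^0$.

Any priority with $b_1>\bar a_1$ and $b_2=\bar a_2$ is then stabilizing.
Indeed, $\Gamma_1=b_1$, and $\Gamma_2^0>b_2$ because $c_2>b_2$ and $\bar a_1/b_1<1$.
If $\bar a_2\ge F_3-F_1$, the choice $\phi_2=\bar a_2/F_3$ gives $b=(F_3-\bar a_2,\bar a_2)$ under both rules.
If $\bar a_2<F_3-F_1$, the choice $\phi_2=\bar a_2/R_3$ gives $b=u=(F_1,\bar a_2)$ under (M1).

This leaves (M2) with $\bar a_2<F_3-F_1$. Take $\phi=e_1$. Then
\[
u=(F_1,\hat F_2),\qquad b=(F_1,\min\{R_5,F_3-F_1\}),
\]
and so $\Gamma_2\ge b_2>\bar a_2$.
In the 1-saturated network, every admitted flow has a class-1 share of at least $\psi^u=F_1/|u|$.
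Starting from $x=0$, we thus have $\psi\in[\psi^u,1]$ whenever $x\ne0$.
Now $G(1)=R_4>F_1$, and since \eqref{eq_block} fails,
\[
G(\psi^u)=\min\{F_3,\ R_4|u|/F_1,\ R_5(1+F_1/\hat F_2)\}\ge F_1.
\]
By convexity of $N$, $G\ge F_1$ on $[\psi^u,1]$.
Hence $f_1=F_1$ at all times, and $\Gamma_1=F_1>\bar a_1$.

\emph{Part (iii).}
Condition \eqref{eq_block} implies $R_5<\hat F_2$ and $R_5<F_1<R_4$.
Put $d=R_5(1-F_1/R_4)$.
Since $F_1+d\le R_4<F_3$, condition \eqref{eq_nominal} holds whenever $\bar a_1<F_1$ and $\bar a_2<d$.
For all the rules and priorities in the statement, $u_1\le F_1$ and $u_2\ge\hat F_2$.
We use only these two facts to show that $\Gamma_1\le F_1-\epsilon$, so $\epsilon$ will not depend on $\phi$.
Start the 1-saturated network in an idle state.

We first show that idle periods occur at a positive rate.
In a busy period $N(g)=1$, because $N(u)\ge\hat F_2/R_5>1$. Hence $g_1/R_4+g_2/R_5\ge1$.
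Over its first $t$ time units $\int g_1\le F_1t+\Theta$, and so
\[
\int f_2\ge\int g_2-\Theta\ge d\,t-2\Theta.
\]
Let $I(t)$ be the expected idle time in $[0,t]$.
The expected number of busy periods begun by time $t$ is $\lambda_2I(t)$. Therefore
\[
\bar a_2t+C\ge\E\int_0^tf_2\,ds\ge d\,(t-I(t))-2\Theta\lambda_2I(t).
\]
Thus busy periods, and hence idle periods, begin at a long-run rate of at least
\[
\omega=\frac{\lambda_2(d-\bar a_2)}{d+2\Theta\lambda_2}>0.
\]

Next we show that a fixed fraction of them lead to a loss.
By \eqref{eq_work}, an idle period of length $T_1=\Theta/d$ empties link 3.
If source 2 then switches on and stays on, the link fills along the ray through $u$, at rate $|u|(1-1/N(u))\ge\hat F_2-R_5$.
At the moment it becomes full,
\[
|g|\le R_5|u|/u_2\le R_5(1+F_1/\hat F_2)<F_1,
\]
where the last step is \eqref{eq_block}.
We have $|\dot x|\le F_1+F_2+F_3$, and $g$ is Lipschitz on $\{|x|\ge\Theta/2\}$.
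So there are $\delta_1,\delta_2>0$, independent of the rule and of $\phi$, such that $|g|\le F_1-\delta_1$ during the next $\delta_2$ time units.
The link is full at the start of this interval, so over it
\[
\int f_1\le\int|f|\le\int|g|\le(F_1-\delta_1)\delta_2.
\]

Put $T_2=\Theta/(\hat F_2-R_5)+\delta_2$.
Given the past, an idle period lasts at least $T_1$ and is followed by an on period of at least $T_2$ with probability $e^{-\lambda_2T_1-\mu_2T_2}$.
Since $f_1\le F_1$ at all times,
\[
\Gamma_1\le F_1-\epsilon,\qquad\epsilon=\omega\,\delta_1\delta_2\,e^{-\lambda_2T_1-\mu_2T_2}.
\]
Theorem~\ref{thm_2}(i) completes the proof.
\QED

\section{Numerical example}
\label{sec_example}

We first take the data of \cite{jw}, in veh/hr: $\bar a_k=1200$, $F_1=F_2=1500$ and $R_4=R_5=1400$. We let $R_3=F_3$ and $a_k^+>1500$.
Each set of priorities is an interval of $\phi_1$ centered at $1/2$.
For $\phi_1\le1/2$, the condition $\rho<1$ reads $4b_1+b_2>6000$ for the merge and $6b_1+b_2>8400$ for the network.
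Table~\ref{tab} lists the lower endpoints.
At $F_3=2700$, the exact merge threshold lies strictly inside the gap of \cite{jw}.
By Theorem~\ref{thm_3}(i), the last column cannot be lowered without using the storage size.

\begin{table}[ht]
\centering
\caption{Lower endpoints for $\phi_1$; the last column is for (M1) and (M2).}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
&\multicolumn{3}{c|}{Merge}&\multicolumn{2}{c|}{Merge-diverge}\\
$F_3$&$\Phi_0$&$\Phi_1$&Theorem~\ref{thm_1}&$\Phi_2$&Theorem~\ref{thm_3}(i)\\
\hline
2500&0.467&0.480&0.467&0.480&0.472\\
2600&0.436&0.462&0.436&0.462&0.455\\
2700&0.407&0.444&0.417&0.462&0.455\\
\hline
\end{tabular}
\end{table}

For an instance of blocking, take
\[
F_1=4000,\quad F_2=2000,\quad F_3=6000,\quad R_3=10000,\quad R_4=5500,\quad R_5=1000,
\]
with $\bar a_2=200$ and peak inflows satisfying \eqref{eq_A2}.
Then \eqref{eq_block} holds: the classes enter an empty link in the ratio $2:1$, and this mixture leaves at only 3000 veh/hr.
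For every $\bar a_1<4000$, the nominal condition holds and $\phi=(0.8,0.2)$ belongs to $\Phi_2$.
Yet for any fixed $\Theta$ and $\bar a_1$ close enough to 4000, this priority is destabilizing under all three rules.
Under (M2) and (M3), so is every other priority.

Under (M1) and (M2), this priority has $b=c=\Gamma^0=(4000,1000)$.
By Theorem~\ref{thm_2}(ii), it stabilizes the same inflows once $\Theta$ is made small enough.
Enlarging the storage of the common link can therefore turn a stable network into an unstable one.

\section{Concluding remarks}
\label{sec_conclusion}

For two independent on-off flows, stability is decided by comparing each mean inflow with the throughput of its class under saturation.
At the merge this throughput is explicit.
In the merge-diverge network, under \eqref{eq_assume}, it can depend on the storage, and the diverge can remove every stabilizing priority.
The merge rule matters here: withholding unused shares, as (M1) does, always leaves a stabilizing priority under the nominal condition, while passing them on need not.

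Several questions remain.
First, we have no closed form for \eqref{eq_cycle} in general, and our bound on the loss caused by blocking is not meant to be sharp.
Second, the network results exclude low peak inflows and the ties $F_1=R_4$ and $F_2=R_5$.
Third, we have not treated more than two classes, or priorities that respond to the content of the common link.

\end{document}
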